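\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vE}{\mathbf{E}}
\newcommand{\vG}{\mathbf{G}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vY}{\mathbf{Y}}
\newcommand{\vZ}{\mathbf{Z}}
\newcommand{\sH}{\mathsf{H}}
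\newcommand{\mc}{\mathsf{c}}
\newcommand{\mt}{\mathsf{t}}
\newcommand{\mU}{\mathsf{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large Iterated Model Ensemble for Mean-Field Langevin Dynamics\\
and its Geometric Convergence at Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Merging $M$ independently trained mean-field neural networks of width $N$ leaves an error that does not vanish as $M\to\infty$. \citet{source} bounded this floor by $O(1/(\lambda N))$, where $\lambda$ is the entropic regularization coefficient. We show that repeated merging removes the floor and turns $O(1/(\lambda N))$ into a contraction factor. In each round, the merged network is split at random into $M$ narrow networks, which are retrained independently on perturbed labels. For the squared loss and $N/\log N\gtrsim 1/\lambda$, the objective gap after $T$ rounds is $O(1/(MN))+\lambda\cdot O(1/(\lambda N))^T$. Thus $O(\log M)$ rounds at a fixed width attain the guarantee of a jointly trained network of width $MN$. The bound involves neither the dimension, the sample size, nor a log-Sobolev constant. Variants cover every width $N\geq1$ and all smooth convex losses. The proof rests on a new dimension-free strong data processing inequality for noisy sums over a random partition.
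\end{abstract}

\section{Introduction}
A two-layer \textit{mean-field neural network} (MFNN) of width $N$ predicts with the average $\frac1N\sum_{i=1}^N h(x^i,\cdot)$ of its neurons. As $N\to\infty$, noisy gradient descent on such a network becomes the \textit{mean-field Langevin dynamics} (MFLD) \citep{mei,hu}. This dynamics minimizes a convex risk over distributions of neurons, with an entropy penalty of strength $\lambda$. It converges exponentially to the optimum $\mu_*$ under a \textit{log-Sobolev inequality} (LSI) \citep{nitanda22,chizat}. The cost of a finite width is measured by \textit{propagation of chaos} (PoC) \citep{chen22,suzuki23,arnese}. In terms of the objective, this cost is $O(1/N)$ with no dependence on the LSI constant \citep{nitanda24,source}.

\citet{source} used PoC to analyze a \textit{model ensemble}, in which $M$ networks of width $N$ are trained separately and then concatenated. Their bound on the squared distance to the mean-field predictor contains a term $O(1/(\lambda N))$ that does not decrease with $M$, and they asked whether its dependence on $\lambda$ can be weakened. A finite-width bias is indeed present. \citet{sharrock} computed its leading term and showed how to cancel it. This lowers the relative entropy of one neuron from $O(N^{-2})$ to $O(N^{-4})$, as $N\to\infty$ for a fixed problem. In these results the accuracy of an ensemble is still limited by a fixed power of the width that one worker can train.

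This paper removes that limit by merging more than once. Networks of one fixed width, which communicate only between complete training runs, reach the mean-field optimum to any accuracy in logarithmically many rounds.

\subsection{Contributions}
Let the neurons be bounded by $R$ and put $\beta=R^2/\lambda$, so that the floor above is $O(R^2\beta/N)$. We study an \textit{iterated model ensemble}. A round splits a network of width $K=MN$ at random into $M$ networks, gives each its own perturbed labels, trains them independently, and concatenates the results. For the squared loss and $N\gtrsim\beta\log(eN)$, we prove that the law $P_T$ after $T$ rounds satisfies
\[
\frac1K\cL^{(K)}(P_T)-\cL(\mu_*)\leq \frac{CR^2}{MN}+\lambda\Big(\frac{C\beta}{N}\Big)^{T}
\]
from any initialization, with a universal constant $C$. The case $T=1$ is the usual $O(1/N)$ bound. Each further round multiplies the effective width by $N/(C\beta)$, until the full width $MN$ is reached.

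The labels are the only memory that a round keeps of the previous network. They have signal-to-noise ratio up to $\beta$, which is large at low temperature, so one might expect the old error to survive. We show that, because the partition is random and the labels are centered, they retain only an $O(\beta/N)$ fraction of the relative entropy.
\begin{itemize}
\item We prove a dimension-free strong data processing inequality for noisy sums over a random partition (Theorem~\ref{thm:sdpi}). It holds for arbitrary dependent inputs, and its coefficient has the optimal order.
\item We prove geometric convergence of the iterated ensemble (Theorem~\ref{thm:main}) and derive model approximation bounds with no floor in $N$ (Theorem~\ref{thm:model}). A damped version works for every $N\geq1$ and $\lambda>0$. When also $N\gtrsim\beta^2$, logarithmically many rounds reproduce the law of the jointly trained network in total variation. In contrast, a single merge has a bias of constant order for $N\lesssim\beta$ in the worst case (Proposition~\ref{prop:floor}).
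\item We extend the method to smooth convex losses (Theorem~\ref{thm:general}) and bound the time for which each worker must run MFLD (Proposition~\ref{prop:time}).
\end{itemize}

\subsection{Notations}
Boldface denotes tuples, and $\rho_\vx=\frac1K\sum_{k=1}^K\delta_{x^k}$ is the empirical distribution of $\vx=(x^1,\dots,x^K)$. We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure on $\bR^n$. Relative entropy, total variation and the $2$-Wasserstein distance are $\KL$, $\TV$ and $W_2$. The relative entropy between random vectors is that between their laws. The letters $c,C$ denote positive universal constants, which may change from line to line.

\section{Preliminaries}
This section fixes the learning problem and recalls the guarantee for a single merge. Appendix~\ref{app:background} discusses further related work.

\subsection{Problem setting}
Let $(z_l,y_l)_{l=1}^n$ be training data and $h(x,\cdot)$ a neuron with parameter $x\in\bR^d$. We write $h_\mu(z)=\bE_{X\sim\mu}[h(X,z)]$.
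\begin{assumption}\label{as:bounded}
The function $h$ is measurable and $|h(x,z)|\leq R$ for all $x,z$.
\end{assumption}
For $\lambda,\lambda'>0$, let $\pi\propto\exp(-\lambda'|x|^2/\lambda)$. We minimize
\[
\cL(\mu)=F_0(\mu)+\lambda\KL(\mu\|\pi),\qquad F_0(\mu)=\frac1n\sum_{l=1}^n\ell(h_\mu(z_l),y_l).
\]
Up to an additive constant, this is the risk with $L_2$ and entropic regularization in \citet[Example~1]{source}. Until Section~\ref{sec:general} the loss is $\ell(a,b)=\frac12(a-b)^2$. We use the vectors
\[
\varphi(x)=n^{-1/2}(h(x,z_l))_{l=1}^n,\quad y=n^{-1/2}(y_l)_{l=1}^n,\quad m(\mu)=\bE_\mu[\varphi],\quad m(\vx)=m(\rho_\vx).
\]
Then $|\varphi|\leq R$ and $F_0(\mu)=\frac12|m(\mu)-y|^2$. For every $y\in\bR^n$ there is a unique minimizer $\mu_*$ \citep[see, e.g.,][Proposition~2.2]{sharrock}. With $m_*=m(\mu_*)$, it satisfies
\begin{equation}\label{eq:opt}
\mu_*\propto\exp(-\ip{m_*-y}{\varphi}/\lambda)\,\pi .
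\end{equation}

\subsection{Mean-field Langevin dynamics and PoC-based model ensemble}
At width $N$, MFLD is the diffusion
\begin{equation}\label{eq:mfld}
\rd\vX_t=-\nabla\big[NF_0(\rho_{\vX_t})+\lambda'|\vX_t|^2\big]\rd t+\sqrt{2\lambda}\,\rd\vW_t .
\end{equation}
Its stationary law is the Gibbs distribution $\mu_*^{(N)}\propto\exp(-NF_0(\rho_\vx)/\lambda)\,\pi^{\otimes N}$. For a law $P$ on networks of width $K$, define the finite-width objective and the gap by
\[
\cL^{(K)}(P)=K\,\bE_P[F_0(\rho_\vX)]+\lambda\KL(P\|\pi^{\otimes K}),\qquad
\Delta(P)=\frac1K\cL^{(K)}(P)-\cL(\mu_*).
\]
Both are convex in $P$ and are minimized by $\mu_*^{(K)}$. Substituting \eqref{eq:opt} gives the identity of \citet{nitanda24} and the resulting PoC bound:
\begin{equation}\label{eq:gap}
\Delta(P)=\frac\lambda K\KL(P\|\mu_*^{\otimes K})+\frac12\bE_P|m(\vX)-m_*|^2,
\qquad \Delta(\mu_*^{(K)})\leq\Delta(\mu_*^{\otimes K})\leq\frac{R^2}{2K}.
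\end{equation}

Let $\vX$ be the concatenation of $M$ independent samples from $\mu_*^{(N)}$. At equilibrium, Theorem~3 of \citet{source} states that, with $\beta=R^2/\lambda$,
\begin{equation}\label{eq:old}
\bE\big(h_{\rho_\vX}(z)-h_{\mu_*}(z)\big)^2\leq CR^2\Big(\frac1{MN}+\frac1M\sqrt{\frac\beta N}+\frac\beta N\Big).
\end{equation}
The last term cannot be replaced by one that tends to zero with $N$ uniformly in $\lambda$.

\begin{proposition}[Floor of a single merge]\label{prop:floor}
For any $N,R,\lambda,\lambda'$, there are a dimension $d$, a data set, a smooth neuron satisfying Assumption~\ref{as:bounded}, and an input $z$ such that the left-hand side of \eqref{eq:old} is at least $cR^2\min\{1,\beta/N\}^2$ for every $M$.
\end{proposition}
The proof is in Appendix~\ref{app:floor}. The procedure itself must therefore change, and we ask:
\begin{center}
\textit{Can networks of a fixed width be merged into one that is as accurate as\\ a jointly trained network of arbitrarily large width?}
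\end{center}

\section{Main Result I: Entropy Contraction under Random Splitting}
This section proves the information inequality behind our method. It makes no reference to a loss function.

\begin{definition}[Block sums]
Let $K=MN$, and let $I=(I_1,\dots,I_M)$ be a uniformly random partition of $\{1,\dots,K\}$ into blocks of size $N$. For $v:\bR^d\to\bR^n$, set
\[
S^I(\vx)=\Big(\sum_{k\in I_j}v(x^k)\Big)_{j=1}^M\in(\bR^n)^M .
\]
The centering map $\sH\vu=(u_j-\frac1M\sum_{j'}u_{j'})_{j=1}^M$ is an orthogonal projection of $(\bR^n)^M$. We put $\sH^\perp=\mathrm{Id}-\sH$.
\end{definition}

\begin{assumption}[Small summands]\label{as:small}
The map $v$ is measurable, $q$ is a probability measure on $\bR^d$ with $\bE_q[v]=0$, and $|v(x)-v(x')|\leq\varepsilon$ for all $x,x'$. Moreover $\varepsilon^2\log(eN)\leq c_0$, where $c_0>0$ is a sufficiently small universal constant.
\end{assumption}
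Only the single summands are small. A block sum may have variance of order $N\varepsilon^2\gg1$.

The key lemma says that, in the presence of Gaussian noise, a centered summand with law $p$ can be imitated by a summand whose law is very close to $q$. The entropy cost is only a fraction $O(\varepsilon^2)$ of $\KL(p\|q)$. The imitation also returns an independent standard Gaussian vector, so the same noise can serve the next summand.

\begin{lemma}[Noise recycling]\label{lem:recycle}
Suppose Assumption~\ref{as:small} holds and $\KL(p\|q)<\infty$. There are random vectors $G,\tilde X,G',X,e,e'$, whose joint law depends measurably on $p$, such that
\[
G'+v(X)-\bE_p[v]=G+v(\tilde X)+e+e'
\]
and the following hold.
\begin{enumerate}
\item $G\sim\gamma$, $G'\sim\gamma$, $X\sim p$, $\bE[e']=0$, and $G'$ is independent of $(X,e')$.
\item $\bE\,\KL(\Law(\tilde X\mid G)\|q)+\bE|e'|^2\leq C\varepsilon^2\,\KL(p\|q)$.
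\item $\bE|e|^2\leq C\exp(-c/\varepsilon^2)\,\KL(p\|q)$.
\end{enumerate}
The constants $c,C$ do not depend on $c_0$.
\end{lemma}
The proof is in Appendix~\ref{app:recycle}. The idea of keeping a Gaussian law invariant while taking discrete steps is borrowed from the discrepancy walk of \citet{lss}.

\begin{theorem}[Entropy contraction under random splitting]\label{thm:sdpi}
Suppose Assumption~\ref{as:small} holds. Let $P$ be any law on $\bR^{dK}$, and let $\vX\sim P$ and $\vX^\circ\sim q^{\otimes K}$. Let $\vG$ be an independent standard Gaussian vector in $(\bR^n)^M$. Then, with each relative entropy computed for fixed $I$,
\begin{align}
\bE_I\,\KL\big(\sH(S^I(\vX)+\vG)\,\big\|\,\sH(S^I(\vX^\circ)+\vG)\big)&\leq C\varepsilon^2\,\KL(P\|q^{\otimes K}),\label{eq:sdpi1}\\
\bE_I\,\KL\big(\sH S^I(\vX)+\vG\,\big\|\,S^I(\vX^\circ)+\vG\big)&\leq C\varepsilon^2\,\KL(P\|q^{\otimes K})+CN\varepsilon^2.\label{eq:sdpi2}
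\end{align}
\end{theorem}

\begin{proof}
Assume $D=\KL(P\|q^{\otimes K})<\infty$. Let $p_k$ be the conditional law of $X^k$ given $X^1,\dots,X^{k-1}$. By the chain rule, $\sum_k\bE\,\KL(p_k\|q)=D$. Multiplying $v$ and $\vG$ by $\sqrt2$ changes only constants, so we may take the noise to be a sum of two independent standard Gaussian vectors. Put
\[
a_k=\bE_{p_k}[v],\qquad \vA=\Big(\sum_{k\in I_j}a_k\Big)_{j=1}^M,\qquad \vZ=S^I(\vX)-\vA .
\]

\textit{Step 1: the predictable part.} For fixed vectors $b_1,\dots,b_K$, the sum over a random block has mean $\frac1M\sum_kb_k$ and total variance at most $\frac NK\sum_k|b_k|^2$. Hence
\begin{equation}\label{eq:sampling}
\bE_I\Big|\sH\Big(\sum_{k\in I_j}b_k\Big)_{j=1}^M\Big|^2\leq\sum_{k=1}^K|b_k|^2 .
\end{equation}
The $a_k$ do not depend on $I$, and $|a_k|^2\leq\varepsilon^2\TV(p_k,q)^2\leq\frac{\varepsilon^2}2\KL(p_k\|q)$ by Pinsker's inequality. Therefore $\bE_I\bE|\sH\vA|^2\leq\varepsilon^2D/2$.

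\textit{Step 2: the martingale part.} Fix $I$. We generate $\vX$ one coordinate at a time, starting from a standard Gaussian vector $\Gamma_0\in(\bR^n)^M$. At step $k$, with $k\in I_j$, apply Lemma~\ref{lem:recycle} to $p=p_k$. Using fresh randomness, draw $(\tilde X^k,G',X^k,e_k,e'_k)$ from its conditional law given that $G$ equals the $j$th entry of $\Gamma_{k-1}$. Define $\Gamma_k$ by replacing that entry with $G'$.

Let $\cF_k$ be generated by $(X^i,e_i')_{i\leq k}$. Suppose $\Gamma_{k-1}$ is standard Gaussian and independent of $\cF_{k-1}$. Then, given $\cF_{k-1}$, the variables of step $k$ have the law in Lemma~\ref{lem:recycle} and are independent of the other entries of $\Gamma_{k-1}$. By item~1, $\Gamma_k$ is standard Gaussian and independent of $\cF_k$. By induction, $\vX\sim P$, the $e_k'$ are martingale differences, and $\Gamma_K$ is independent of $\vX$. Summing the identity of the lemma over each block gives
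\begin{equation}\label{eq:telescope}
\Gamma_K+\vZ=\Gamma_0+S^I(\tilde\vX)+\vE,\qquad \vE=\Big(\sum_{k\in I_j}(e_k+e_k')\Big)_{j=1}^M .
\end{equation}
We use Cauchy--Schwarz for the $e_k$ and orthogonality for the $e'_k$. For $c_0$ small,
\[
\bE|\vE|^2\leq 2N\sum_k\bE|e_k|^2+2\sum_k\bE|e_k'|^2\leq C\big(N\exp(-c/\varepsilon^2)+\varepsilon^2\big)D\leq C\varepsilon^2D .
\]
Given everything generated before step $k$, the law of $\tilde X^k$ is the conditional law in item~2. The chain rule and convexity of $\KL$ therefore give
\begin{equation}\label{eq:cost}
\KL\big(\Law(\Gamma_0,\tilde\vX)\,\|\,\gamma^{\otimes M}\otimes q^{\otimes K}\big)\leq C\varepsilon^2D .
\end{equation}

\textit{Step 3: absorbing the errors.} Let $\Gamma'$ be standard Gaussian and independent of random vectors $(U,W)$ and $U^\circ$. Then
\begin{equation}\label{eq:shift}
\KL(U+W+\Gamma'\,\|\,U^\circ+\Gamma')\leq\KL(U\|U^\circ)+\tfrac12\bE|W|^2 .
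\end{equation}
To see this, compare $(U,W+\Gamma')$ with $(U^\circ,\Gamma')$ by the chain rule and convexity, and then add the two components. This is a shifted-divergence argument in the manner of \citet{feldman}. For any function $\vB$ of $(\vX,I)$, \eqref{eq:telescope}--\eqref{eq:shift} yield
\[
\KL\big(\vZ+\vB+\Gamma_K+\Gamma'\,\big\|\,S^I(\vX^\circ)+\Gamma^\circ+\Gamma'\big)\leq C\varepsilon^2D+\bE|\vB|^2,
\]
where $\Gamma^\circ$ is another independent standard Gaussian vector. For \eqref{eq:sdpi1}, take $\vB=\sH\vA$, apply $\sH$ to both arguments, and use Step~1. For \eqref{eq:sdpi2}, take $\vB=\sH\vA-\sH^\perp\vZ$, so that $\vZ+\vB=\sH S^I(\vX)$. The additional cost is
\[
\bE|\sH^\perp\vZ|^2=\frac1M\,\bE\Big|\sum_{k=1}^K(v(X^k)-a_k)\Big|^2\leq N\varepsilon^2 .\qedhere
\]
\end{proof}

\paragraph{Remark.} The order $\varepsilon^2$ in \eqref{eq:sdpi1} is optimal when $M\geq2$ and $N\varepsilon^2\geq4$. Take $n=1$ and $v(x)=\varepsilon(x-\theta)$ on $\{0,1\}$, with $\theta=1/(N\varepsilon^2)$. Let $P$ have i.i.d.\ Bernoulli$(\theta(1+t))$ coordinates, and let $q$ correspond to $t=0$. As $t\to0$, the ratio of the two relative entropies tends to the ratio of the Fisher informations in $t$. The input has information $K\theta/(1-\theta)\leq2M/\varepsilon^2$. The squared norm of the output has variance at most $CM$, and its mean has derivative $(M-1)(1-2\theta)$. By the Cram\'er--Rao inequality, the output has information at least $cM$.

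\section{Main Result II: Iterated Model Ensemble and Model Approximation Error}
We now apply Theorem~\ref{thm:sdpi} to training. There are $M$ workers, each able to train a network of width $N$. The merged network has width $K\geq MN$, and $\eta=MN/K$ is the fraction of neurons retrained in a round. The main case is $\eta=1$.

\subsection{Geometric convergence at fixed width}
\begin{definition}[One round of the iterated ensemble]\label{def:round}
Given the current network $\vX\in\bR^{dK}$:
\begin{enumerate}
\item \textup{Split.} Draw disjoint sets $I_1,\dots,I_M\subset\{1,\dots,K\}$ of size $N$ uniformly at random. Put $m_j=\frac1N\sum_{k\in I_j}\varphi(X^k)$.
\item \textup{Relabel.} Draw independent $G_1,\dots,G_M\sim\gamma$ with average $\bar G$, and send to worker $j$ the labels
\[
\tilde y_j=m_j+\frac{y-m(\vX)}\eta+\sqrt{\frac{\lambda}{\eta N}}\,(G_j-\bar G).
\]
\item \textup{Train.} Independently of the others, worker $j$ trains a network of width $N$ to equilibrium for the loss $\frac\eta2|m(\cdot)-\tilde y_j|^2$. That is, it samples from
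\[
\nu_j\propto\exp\Big(-\frac{\eta N}{2\lambda}|m(\vx)-\tilde y_j|^2\Big)\pi^{\otimes N}.
\]
\item \textup{Merge.} Replace the neurons indexed by $I_j$ with the output of worker $j$.
\end{enumerate}
\end{definition}
For $\eta=1$, each worker solves the original problem with new labels, and these labels average to $y$. Dividing Gaussian observation noise among the components of an additive model is a classical data augmentation \citep{feder,fevotte}. Repartitioning neurons at random is the idea of independent subnet training \citep{yuan}. What is new here is the convergence theory for their combination.

We write $P^+$ for the law after one round from $P$. The next lemma connects a round with Theorem~\ref{thm:sdpi}. It is proved in Appendix~\ref{app:round}.

\begin{lemma}[One-round inequality]\label{lem:round}
Suppose Assumption~\ref{as:bounded} holds and $\eta=1$. Then a round preserves $\mu_*^{(K)}$. Moreover, with $q=\mu_*$, $v=(\varphi-m_*)/\sqrt{\lambda N}$ and the notation of Theorem~\ref{thm:sdpi}, every law $P$ satisfies
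\[
\frac K\lambda\Delta(P^+)\leq\bE_I\,\KL\big(\sH S^I(\vX)+\vG\,\big\|\,S^I(\vX^\circ)+\vG\big)+\frac\beta2 .
\]
\end{lemma}

\begin{theorem}[Convergence of the iterated ensemble]\label{thm:main}
There are universal constants $C_0\geq2C_1>0$ with the following property. Suppose Assumption~\ref{as:bounded} holds and $N\geq C_0\eta\beta\log(eN)$. Let $P_T$ be the law after $T\geq1$ rounds from an arbitrary law $P_0$.
\begin{enumerate}
\item If $\eta=1$, then
\[
\Delta(P_T)\leq\frac{CR^2}{MN}+\lambda\Big(\frac{C_1\beta}N\Big)^T .
\]
\item For any $\eta\leq1$,
\[
\Delta(P_T)\leq\frac{CR^2}{K}+\exp(-\eta T/2)\,\Delta(P_0).
\]
\item If $\eta=1$ and $T_0=\lceil\log_2M\rceil+2$, then for every integer $s\geq1$,
\[
\TV\big(P_{sT_0},\mu_*^{(K)}\big)\leq\big(C\beta/\sqrt N\big)^s .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We prove the first statement here and the others in Appendix~\ref{app:round}. The map $v$ of Lemma~\ref{lem:round} satisfies Assumption~\ref{as:small} with $\varepsilon^2=4\beta/N$, provided $C_0$ is large. Combining that lemma with \eqref{eq:sdpi2} and \eqref{eq:gap} gives, for a universal $C_1\geq2$,
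\begin{equation}\label{eq:contraction}
\Delta(P^+)\leq\frac{C_1\beta}N\,\Delta(P)+\frac{CR^2}K .
\end{equation}
For the first round we use a bound that does not involve $P_0$. Take $\vX$ and $\vX^\circ$ independent. By convexity, the average relative entropy in Lemma~\ref{lem:round} is at most
\[
\tfrac12\bE|\sH S^I(\vX)-S^I(\vX^\circ)|^2=\tfrac12\bE|\sH S^I(\vX)|^2+\tfrac12\bE|S^I(\vX^\circ)|^2\leq M\beta .
\]
Here we applied \eqref{eq:sampling} to $b_k=\varphi(X^k)/\sqrt{\lambda N}$. Thus $\Delta(P_1)\leq2\lambda\beta/N$. Since $C_1\beta/N\leq\frac12$, iterating \eqref{eq:contraction} proves the claim.
\end{proof}

The defect in \eqref{eq:contraction} is that of the wide network, although only narrow networks are ever trained. The gap reaches $O(R^2/K)$, the bound \eqref{eq:gap} for joint training, after
\[
T=1+\Big\lceil\frac{\log M}{\log(N/(C_1\beta))}\Big\rceil
\]
rounds. Equivalently, workers of width about $\beta(K/\beta)^{1/T}$ match width $K$ in $T$ rounds, as long as this width satisfies the hypothesis of the theorem.

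The second statement covers low temperatures at any given width. For arbitrary $N\geq1$ and $\lambda>0$, let $K\geq K_0=\max\{N,C_0\beta\log(eN)\}$ and choose $M=\lfloor K/K_0\rfloor$. Then the hypothesis holds, and the optimization error halves every $O(1+\beta\log(eN)/N)$ rounds. A small width affects only the number of rounds, and the final gap is still $O(R^2/K)$.

\subsection{Point-wise and uniform model approximation errors}
The gap controls the predictions at every input, including those outside the training set.

\begin{theorem}\label{thm:model}
Suppose Assumption~\ref{as:bounded} holds. For every law $P$ on $\bR^{dK}$ and every input $z$,
\begin{align*}
\bE_P\big(h_{\rho_\vX}(z)-h_{\mu_*}(z)\big)^2&\leq\frac{2R^2}K+\frac{4R^2\Delta(P)}\lambda,\\
\bE_P\|h_{\rho_\vX}-h_{\mu_*}\|_\infty&\leq\bE_{\mu_*^{\otimes K}}\|h_{\rho_\vX}-h_{\mu_*}\|_\infty+R\sqrt{\frac{2\Delta(P)}\lambda},
\end{align*}
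where the supremum over inputs is assumed measurable. In particular, under the conditions of the first statement of Theorem~\ref{thm:main},
\begin{equation}\label{eq:new}
\bE_{P_T}\big(h_{\rho_\vX}(z)-h_{\mu_*}(z)\big)^2\leq\frac{CR^2(1+\beta)}{MN}+4R^2\Big(\frac{C_1\beta}N\Big)^T .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:gap} and the variational formula for relative entropy, any bounded $g$ and $t>0$ satisfy
$t\,\bE_P[g]\leq K\Delta(P)/\lambda+\log\bE_{\mu_*^{\otimes K}}\exp(tg)$.
Under $\mu_*^{\otimes K}$, both $h_{\rho_\vX}(z)-h_{\mu_*}(z)$ and the centered supremum are sub-Gaussian with variance proxy $R^2/K$, by the bounded differences inequality \citep{blm}. For the first bound, take $g$ to be the squared error and $t=K/(4R^2)$, so that the exponential moment is at most $\sqrt2$. For the second, take $g$ to be the supremum and optimize over $t$.
\end{proof}

In contrast with \eqref{eq:old}, the right-hand side of \eqref{eq:new} tends to zero as $M,T\to\infty$ with $N$ and $\lambda$ fixed. The first term of the uniform bound is the error of i.i.d.\ sampling from $\mu_*$. Under the Lipschitz condition of \citet[Section~4.2]{source}, it is $\tilde O(R\sqrt{d/K})$.

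\subsection{General losses and finite training time}\label{sec:general}
Suppose now that each $\ell(\cdot,y_l)$ is convex and $L$-smooth, and is $\sigma$-strongly convex on $[-R,R]$ for some $\sigma\geq0$. Write $F_0(\mu)=V(m(\mu))$ and put
\[
\kappa=\max\Big\{1,\frac L{\sigma+\lambda/R^2}\Big\}.
\]
We use the iterated ensemble as the inner solver of an inexact proximal gradient method \citep{schmidt}. Stage $s\geq0$ starts from a network $\vX_s$ and computes
\[
y^{(s)}=m(\vX_s)-\nabla V(m(\vX_s))/L .
\]
It then runs $\lceil\log_2M\rceil+1$ rounds with $\eta=1$, features $\sqrt L\varphi$ and labels $\sqrt Ly^{(s)}$. The result is $\vX_{s+1}$.

\begin{theorem}[Smooth convex losses]\label{thm:general}
Suppose Assumption~\ref{as:bounded} holds and $N\geq C_0L\beta\log(eN)$. For every initial network and every $s\geq0$, the gap for the loss $\ell$ satisfies
\[
\Delta(\Law(\vX_{s+1}))\leq\frac{C\kappa LR^2}{MN}+2LR^2\exp\Big(-\frac s{8\kappa}\Big).
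\]
\end{theorem}
For the logistic loss with labels $\pm1$, one has $\kappa\leq\exp(R)$ for every $\lambda$. The first two bounds of Theorem~\ref{thm:model} remain valid for these losses. Their proof uses only $\lambda\KL(P\|\mu_*^{\otimes K})\leq K\Delta(P)$, which holds for any differentiable convex loss \citep{nitanda24}.

Finally, we return to the squared loss and replace the exact samples in Definition~\ref{def:round} by finite runs of MFLD. The label noise enters through the Gaussian width
\[
\mathfrak g=\frac1R\,\bE_{G\sim\gamma}\sup_{x,x'}\ip{G}{\varphi(x)-\varphi(x')}\leq2\sqrt n .
\]
For neurons of the form $R\tanh(a)\tanh(\ip wz+b)$, the VC bound on covering numbers and Dudley's integral give $\mathfrak g=O(\sqrt d)$.

\begin{proposition}[Training time]\label{prop:time}
Suppose Assumption~\ref{as:bounded} holds, $|y_l|\leq R$, and each $h(\cdot,z_l)$ has a bounded Lipschitz gradient. For $\xi\in(0,1)$, put
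$\omega=\sqrt{\eta\beta/N}\,\big(\mathfrak g+\sqrt{8\log(2MT/\xi)}\big)$.
In each round, let each worker run \eqref{eq:mfld} for its own loss, starting from $\pi^{\otimes N}$, for a time
\[
\tau\geq\frac{CN}{\lambda'}\exp(C\beta+\omega)\Big(N(\beta+\omega)+\log\frac{2MT}\xi\Big).
\]
Then the law after $T$ rounds is within total variation distance $\xi$ of $P_T$.
\end{proposition}
The factor $\exp(C\beta)/\lambda'$ has the same form as the Holley--Stroock estimate of the time scale of MFLD in \citet{source}. The required time grows more slowly than any power of $MT/\xi$. Theorem~\ref{thm:general} and Proposition~\ref{prop:time} are proved in Appendices~\ref{app:general} and~\ref{app:time}.

\section*{Conclusion and Discussion}
We showed that the width of the individual networks does not limit the accuracy of a mean-field ensemble once merging is repeated. The quantity $\beta/N$, which bounds the floor of a single merge, bounds the contraction factor of the iterated ensemble. The mechanism is an entropy contraction for noisy sums over a random partition.

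The results have several limits. The workers must communicate between rounds. Our bound on the local training time is exponential in $1/\lambda$, like the general bounds for MFLD, and it is stated in continuous time. The neurons are bounded and the risk is convex in the distribution, so LoRA fine-tuning of deep models is not covered. We have not run experiments. We also do not prove that the number of rounds is optimal, or that the total variation bound requires $N\gtrsim\beta^2$.

\begin{thebibliography}{99}
\small
\bibitem[Arnese and Lacker(2026)]{arnese} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988, 2026.
\bibitem[Bakry et~al.(2014)]{bgl} D. Bakry, I. Gentil, and M. Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bobkov and Marsiglietti(2019)]{bobkov} S. Bobkov and A. Marsiglietti. Entropic CLT for smoothed convolutions and associated entropy bounds. arXiv:1903.03666, 2019.
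\bibitem[Boucheron et~al.(2013)]{blm} S. Boucheron, G. Lugosi, and P. Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Boyd et~al.(2011)]{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \textit{Found. Trends Mach. Learn.}, 3(1), 2011.
\bibitem[Calmon et~al.(2015)]{calmon} F. Calmon, Y. Polyanskiy, and Y. Wu. Strong data processing inequalities for input constrained additive noise channels. arXiv:1512.06429, 2015.
\bibitem[Chen et~al.(2022)]{chen22} F. Chen, Z. Ren, and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv preprint, 2022.
\bibitem[Chen et~al.(2023)]{chen23} F. Chen, Z. Ren, and S. Wang. Entropic fictitious play for mean field optimization problem. \textit{J. Mach. Learn. Res.}, 24, 2023.
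\bibitem[Chizat(2022)]{chizat} L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. \textit{Trans. Mach. Learn. Res.}, 2022.
\bibitem[Feder and Weinstein(1988)]{feder} M. Feder and E. Weinstein. Parameter estimation of superimposed signals using the EM algorithm. \textit{IEEE Trans. Acoust. Speech Signal Process.}, 36(4), 1988.
\bibitem[Feldman et~al.(2018)]{feldman} V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. In \textit{FOCS}, 2018.
\bibitem[F\'evotte et~al.(2011)]{fevotte} C. F\'evotte, O. Capp\'e, and A. T. Cemgil. Efficient Markov chain Monte Carlo inference in composite models with space alternating data augmentation. In \textit{IEEE Statistical Signal Processing Workshop}, 2011.
\bibitem[Hu et~al.(2021)]{hu} K. Hu, Z. Ren, D. \v{S}i\v{s}ka, and \L. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57(4), 2021.
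\bibitem[Janson(1997)]{janson} S. Janson. \textit{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Klartag and Ordentlich(2024)]{klartag} B. Klartag and O. Ordentlich. The strong data processing inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem[Liao and Kyrillidis(2022)]{liao} F. Liao and A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. \textit{Trans. Mach. Learn. Res.}, 2022.
\bibitem[Liu et~al.(2022)]{lss} Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In \textit{ITCS}, 2022.
\bibitem[Mei et~al.(2018)]{mei} S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \textit{Proc. Natl. Acad. Sci.}, 115(33), 2018.
\bibitem[Morris and Sinclair(2004)]{morris} B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. \textit{SIAM J. Comput.}, 34(1), 2004.
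\bibitem[Nitanda(2024)]{nitanda24} A. Nitanda. Improved particle approximation error for mean field neural networks. In \textit{NeurIPS}, 2024.
\bibitem[Nitanda et~al.(2021)]{nitanda21} A. Nitanda, D. Wu, and T. Suzuki. Particle dual averaging: optimization of mean field neural network with global convergence rate analysis. In \textit{NeurIPS}, 2021.
\bibitem[Nitanda et~al.(2022)]{nitanda22} A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In \textit{AISTATS}, 2022.
\bibitem[Nitanda et~al.(2023)]{nitanda23} A. Nitanda, K. Oko, D. Wu, N. Takenouchi, and T. Suzuki. Primal and dual analysis of entropic fictitious play for finite-sum problems. arXiv:2303.02957, 2023.
\bibitem[Nitanda et~al.(2025)]{source} A. Nitanda, A. Lee, D. Tan Xing Kai, M. Sakaguchi, and T. Suzuki. Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784, 2025.
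\bibitem[Schmidt et~al.(2011)]{schmidt} M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \textit{NeurIPS}, 2011.
\bibitem[Sharrock et~al.(2026)]{sharrock} L. Sharrock, Y. McLatchie, D. T. Frazier, and J. Knoblauch. Finite-particle bias correction for entropy-regularised mean-field optimisation. arXiv:2612.13331, 2026.
\bibitem[Shulgin and Richt\'arik(2023)]{shulgin} E. Shulgin and P. Richt\'arik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.
\bibitem[Suzuki et~al.(2023)]{suzuki23} T. Suzuki, D. Wu, and A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. In \textit{NeurIPS}, 2023.
\bibitem[Villani(2009)]{villani} C. Villani. \textit{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Yuan et~al.(2022)]{yuan} B. Yuan, C. R. Wolfe, C. Dun, Y. Tang, A. Kyrillidis, and C. Jermaine. Distributed learning of fully connected neural networks using independent subnet training. \textit{Proc. VLDB Endow.}, 15(8), 2022.
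\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Noise recycling (Lemma~\ref{lem:recycle})}\label{app:recycle}
For a signed measure $\nu$ on $\bR^n$ with a density, write $[\nu]=\rd\nu/\rd\gamma$. Let $\|\cdot\|_s$ be the norm of $L^s(\gamma)$ and let $D_w=-\ip w\nabla$. These derivatives commute with convolutions. If $\mU$ is the uniform law on the segment between $w$ and $w'$, then, in the sense of distributions,
\begin{equation}\label{eq:segment}
\delta_w-\delta_{w'}=D_{w-w'}\mU .
\end{equation}
For $l\geq1$, say that a function has \textit{order $l$} if it is an average of functions $\pm[\delta_{w_0}*D_{w_1}\cdots D_{w_l}\gamma]$ with $|w_0|\leq2l\varepsilon$ and $|w_1|,\dots,|w_l|\leq\varepsilon$.

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $s\geq2$.
\begin{enumerate}
\item For every function $\psi$ and vector $w$, $\|[\delta_w*(\psi\gamma)]\|_s\leq\exp(s|w|^2)\|\psi\|_{2s}$.
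\item If $\psi$ has order $l$ and $sl\varepsilon^2\leq2^{-10}$, then $\|\psi\|_s\leq(4sl\varepsilon^2)^{l/2}\leq16^{-l}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A change of variables and Cauchy--Schwarz give
\[
\|[\delta_w*(\psi\gamma)]\|_s^s=\bE\Big[|\psi(G)|^s\exp\big((s-1)(\ip wG+|w|^2/2)\big)\Big]\leq\|\psi\|_{2s}^s\exp(s^2|w|^2).
\]
The function $[D_{w_1}\cdots D_{w_l}\gamma]$ is the Wick product of the variables $\ip{w_i}G$. Its squared $L^2$ norm is the permanent of $(\ip{w_i}{w_j})_{i,j}$, which is at most $l!\,\varepsilon^{2l}$. By hypercontractivity, the $L^{2s}$ norm of a Gaussian polynomial of degree $l$ is at most $(2s-1)^{l/2}$ times its $L^2$ norm \citep[Chapters~3 and~5]{janson}. By the first statement and Minkowski's inequality, a function of order $l$ therefore has $L^s$ norm at most
\[
\exp(4sl^2\varepsilon^2)(2sl\varepsilon^2)^{l/2}=\big(2sl\varepsilon^2\exp(8sl\varepsilon^2)\big)^{l/2}\leq(4sl\varepsilon^2)^{l/2}.\qedhere
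\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:recycle}]
Of the condition on $c_0$ we use only $\varepsilon^2\leq2^{-13}$. The closed convex hull of the range of $v$ contains $0$ and has diameter at most $\varepsilon$. In particular $|v|\leq\varepsilon$.

\textit{Step 1: truncating the density.} Let $\varrho=\rd p/\rd q$ and $t=\bE_q(\varrho-2)_+$. Define a probability measure $p'$ by
\[
\rd p'/\rd q=1+f=\min\{\varrho,2\}+t .
\]
Then $\bE_q[f]=0$ and $|f(x)-f(x')|\leq2$. The function $\varrho\log\varrho-\varrho+1$ dominates both $\frac14(\min\{\varrho,2\}-1)^2$ and $(\varrho-2)_+\log2$. Hence
\begin{equation}\label{eq:trunc}
\bE_q[f^2]\leq4\,\KL(p\|q),\qquad\TV(p,p')\leq t\leq2\,\KL(p\|q).
\end{equation}
Put $a=\bE_{p'}[v]$. Let $q_v$ and $p'_v$ be the images of $q$ and $p'$ under $v$. Our target is the law $\mt=\delta_{-a}*p'_v*\gamma$.

\textit{Step 2: writing the target in terms of pairs.} Below, $\hat\bE$ is the expectation over independent $x,x'\sim q$. We abbreviate $f=f(x)$, $f'=f(x')$, $v=v(x)$ and $v'=v(x')$. Since $\bE_q[f]=0$,
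\[
a=\tfrac12\hat\bE[(f-f')(v-v')],\qquad p'_v-q_v=\tfrac12\hat\bE[(f-f')(\delta_v-\delta_{v'})].
\]
Let $\mc=\int_0^1\delta_{-\theta a}*p'_v\,\rd\theta$. This is a probability measure on the ball of radius $\varepsilon$. By \eqref{eq:segment}, $\mt-p'_v*\gamma=-\mc*D_a\gamma$. Therefore
\begin{equation}\label{eq:target}
\mt-q_v*\gamma=\tfrac12\hat\bE\Big[(f-f')\big\{(\delta_v-\delta_{v'})*\gamma-\mc*D_{v-v'}\gamma\big\}\Big].
\end{equation}

\textit{Step 3: approximate deconvolution.} We express the term in braces, up to a tiny error, as a transfer of mass between the summands $v$ and $v'$. Let $r=\lfloor2^{-13}\varepsilon^{-2}\rfloor\geq1$, and let $\mU$ be uniform on the segment between $v$ and $v'$. Define a function $J=J_{x,x'}$ on $\bR^n$, symmetric in $(x,x')$, by
\[
J=\Big[\gamma-\mc*\sum_{l=0}^{r-1}(\delta_0-\mU)^{*l}*\gamma\Big].
\]
We have $\mU*\sum_{l<r}(\delta_0-\mU)^{*l}=\delta_0-(\delta_0-\mU)^{*r}$. Together with \eqref{eq:segment}, this gives
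\begin{equation}\label{eq:neumann}
(\delta_v-\delta_{v'})*(J\gamma)=(\delta_v-\delta_{v'})*\gamma-\mc*D_{v-v'}\gamma+\mathcal R\gamma,
\end{equation}
where $\mathcal R=[\mc*(\delta_0-\mU)^{*r}*D_{v-v'}\gamma]$.

By \eqref{eq:segment}, each of $\delta_0-\mc$ and $\delta_0-\mU$ is an average of terms $-D_w\delta_{\theta w}$ with $|w|\leq\varepsilon$ and $\theta\in[0,1]$. Hence $J$ is a sum of $r$ functions: $[(\delta_0-\mc)*\gamma]$, which has order $1$, and one function of each order $1,\dots,r-1$. Likewise $\mathcal R$ has order $r+1$.

We apply Lemma~\ref{lem:gauss} three times. With $s=2$, it gives $\|\mathcal R\|_2\leq16^{-r}$. With $s=8$, a function of order $l\leq r$ has norm at most $\sqrt{32l}\,\varepsilon\,16^{1-l}$, so $\|J\|_8\leq C\varepsilon$. With $s=8r/l$ and Markov's inequality, such a function exceeds $8^{-l}$ in absolute value with probability at most $2^{-8r}$. Since $\frac18+\sum_{l\geq1}8^{-l}<\frac12$, we get $\gamma(|J|>\frac12)\leq r2^{-8r}\leq2^{-7r}$. Put $\tilde J=J\,\mathbf 1\{|J|\leq\frac12\}$. By H\"older's inequality, uniformly in $x,x'$,
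\begin{equation}\label{eq:J}
\|\tilde J\|_2\leq C\varepsilon,\qquad\|J-\tilde J\|_4+\|\mathcal R\|_2\leq C2^{-7r/8}\leq C\exp(-c/\varepsilon^2).
\end{equation}

\textit{Step 4: the imitating summand.} For $g\in\bR^n$, define
\[
q_g(\rd x)=(1+b(g,x))\,q(\rd x),\qquad b(g,x)=\bE_{x'\sim q}\big[(f(x)-f(x'))\tilde J_{x,x'}(g)\big].
\]
We have $|b|\leq1$, and $\bE_q[b(g,\cdot)]=0$ by antisymmetry. So $q_g$ is a probability measure. Draw $G\sim\gamma$ and then $\tilde X\sim q_G$. Bounding relative entropy by the $\chi^2$-divergence gives
\begin{equation}\label{eq:klcost}
\bE\,\KL(q_G\|q)\leq\hat\bE\big[(f-f')^2\|\tilde J\|_2^2\big]\leq C\varepsilon^2\,\bE_q[f^2].
\end{equation}
By the symmetry of $\tilde J$, the law of $G+v(\tilde X)$ is
\[
\tilde\mt=q_v*\gamma+\tfrac12\hat\bE\big[(f-f')(\delta_v-\delta_{v'})*(\tilde J\gamma)\big].
\]
Subtracting \eqref{eq:target} and using \eqref{eq:neumann}, we obtain
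\[
\tilde\mt-\mt=\tfrac12\hat\bE\Big[(f-f')\big\{\mathcal R\gamma-(\delta_v-\delta_{v'})*((J-\tilde J)\gamma)\big\}\Big].
\]
By \eqref{eq:J} and the first part of Lemma~\ref{lem:gauss}, $\|[\tilde\mt-\mt]\|_2^2\leq C\exp(-c/\varepsilon^2)\,\bE_q[f^2]$.

\textit{Step 5: the coupling.} The measure $\mt$ is the convolution of $\gamma$ with a centered law on the ball of radius $\varepsilon$. Jensen's inequality gives $[\mt]\geq\exp(-\varepsilon^2/2)$. The Hessian of its negative log-density is the identity minus a covariance matrix of norm at most $\varepsilon^2$, so $\mt$ is $\frac12$-strongly log-concave. Such a measure satisfies Talagrand's inequality $W_2^2(\cdot,\mt)\leq4\,\KL(\cdot\|\mt)$ \citep[Chapter~9]{bgl}. Thus
\begin{equation}\label{eq:w2}
W_2^2(\tilde\mt,\mt)\leq4\chi^2(\tilde\mt\|\mt)\leq C\exp(-c/\varepsilon^2)\,\bE_q[f^2].
\end{equation}
Couple $G+v(\tilde X)$ optimally with $U\sim\mt$. Draw $(G',X')$ from the conditional law of $\gamma\otimes p'$ given $G'+v(X')-a=U$. Then $(G',X')\sim\gamma\otimes p'$. Finally, draw $X\sim p$ given $X'$ from a maximal coupling, with fresh randomness. Set
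\[
e=U-G-v(\tilde X),\qquad e'=v(X)-v(X')-\bE[v(X)-v(X')].
\]
The identity in the lemma and item~1 hold by construction, and $\bE|e'|^2\leq\varepsilon^2\TV(p,p')$. Items~2 and~3 follow from \eqref{eq:trunc}, \eqref{eq:klcost} and \eqref{eq:w2}. Densities, conditional laws and optimal couplings can be chosen measurably in a parameter \citep[for the last, see][Corollary~5.22]{villani}. Hence the joint law is measurable in $p$.
\end{proof}

\subsection{Convergence of the iterated ensemble (Lemma~\ref{lem:round} and Theorem~\ref{thm:main})}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Since $\Delta$ is convex, it suffices to treat a fixed partition $I$. Write $S=S^I$, $\Pi=\mu_*^{\otimes K}$ and $Q=\mu_*^{(K)}$. The entries of $S$ are $S_j=\sqrt{N/\lambda}\,(m_j-m_*)$, so $|\sH^\perp S|^2=K|m(\vx)-m_*|^2/\lambda$. By \eqref{eq:opt} and \eqref{eq:gap}, with a normalizing constant $Z$,
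\begin{equation}\label{eq:Q}
Q=Z^{-1}\exp(-|\sH^\perp S|^2/2)\,\Pi,\qquad\frac K\lambda\Delta(P)=\KL(P\|Q)-\log Z .
\end{equation}
For $\vu\in(\bR^n)^M$, define
\[
\Lambda(\vu)=\log\bE_\Pi\exp\big(\ip\vu S-|S|^2/2\big),\qquad
Q_\vu=\exp\big(\ip\vu S-|S|^2/2-\Lambda(\vu)\big)\,\Pi .
\]
The blocks are independent under $Q_\vu$. Expanding the square and using \eqref{eq:opt} shows that block $j$ has the width-$N$ Gibbs distribution for the labels $y+\sqrt{\lambda/N}\,u_j$. The labels in Definition~\ref{def:round} are $\tilde y_j=y+\sqrt{\lambda/N}\,Y_j$, where
\[
\vY=\sH(S(\vX)+\vG).
\]
So a round draws $\vY$ and then samples from $Q_\vY$.

Let $\gamma_\sH$ be the standard Gaussian measure on the range of $\sH$. If $\vX\sim Q$, then by \eqref{eq:Q} the pair $(\vX,\vY)$ has density $Z^{-1}\exp(\ip\vY S-|S|^2/2)$ with respect to $\Pi\otimes\gamma_\sH$. In that case $\vY$ has law $Z^{-1}\exp(\Lambda)\gamma_\sH$, and the conditional law of $\vX$ is $Q_\vY$. This proves that a round preserves $Q$.

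Now let $\vX\sim P$. Since $S$ is bounded, all terms below are finite. By data processing and \eqref{eq:Q},
\begin{equation}\label{eq:dp}
\frac K\lambda\Delta(P^+)\leq\KL(\Law(\vY)\|\gamma_\sH)-\bE\,\Lambda(\vY).
\end{equation}
The vector $S(\vX^\circ)+\vG$ has density $\exp(\Lambda)$ with respect to $\gamma^{\otimes M}$. Also $\sH S(\vX)+\vG=\vY+\sH^\perp\vG$, and these two terms are independent. Hence
\begin{equation}\label{eq:full}
\KL\big(\sH S(\vX)+\vG\,\|\,S(\vX^\circ)+\vG\big)=\KL(\Law(\vY)\|\gamma_\sH)-\bE\,\Lambda(\vY+\sH^\perp\vG).
\end{equation}
It remains to compare the last terms of \eqref{eq:dp} and \eqref{eq:full}. The Hessian $\nabla^2\Lambda(\vu)=\mathrm{Cov}_{Q_\vu}(S)$ is block diagonal. Applying \eqref{eq:gap} at width $N$, with the labels of block $j$, shows that $m_j$ has total variance at most $R^2/N$ under $Q_\vu$. Each diagonal block therefore has trace at most $\beta$. The diagonal blocks of $\sH^\perp$ are $\mathrm{Id}/M$, so $\mathrm{tr}(\sH^\perp\nabla^2\Lambda)\leq\beta$ everywhere. Gaussian interpolation gives
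\[
\bE\big[\Lambda(\vY+\sH^\perp\vG)-\Lambda(\vY)\big]=\frac12\int_0^1\bE\,\mathrm{tr}\big(\sH^\perp\nabla^2\Lambda(\vY+\sqrt t\,\sH^\perp\vG)\big)\,\rd t\leq\frac\beta2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{thm:main}]
For $\eta=1$, the statement follows from \eqref{eq:contraction}. Let $\eta<1$ and $\Delta(P)<\infty$. Condition on the active set $A=\bigcup_jI_j$, of size $K'=\eta K$, and on the neurons outside it. Let $m_A$ and $m_{A^c}$ be the averages of $\varphi$ over $A$ and $A^c$, and put $y'=(y-(1-\eta)m_{A^c})/\eta$. Then
\[
\frac K2|m(\vX)-y|^2=K'\,\frac\eta2|m_A-y'|^2,\qquad y'-m_A=\frac{y-m(\vX)}\eta .
\]
Thus the active neurons undergo an undamped round at total width $K'$ for the objective
\[
\cL'(\mu)=\frac\eta2|m(\mu)-y'|^2+\lambda\KL(\mu\|\pi),
\]
which has features $\sqrt\eta\varphi$ and labels $\sqrt\eta y'$. Its parameter is $\eta\beta$. By hypothesis, \eqref{eq:contraction} applies to it with contraction factor at most $\frac12$.

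Let $P_{A^c}$ be the marginal law of the frozen neurons, and let $P_A^+$ be the law after the round given $A$. By the chain rule, $\cL^{(K)}(P)$ equals $\lambda\KL(P_{A^c}\|\pi^{\otimes(K-K')})$ plus the expected width-$K'$ objective of the conditional law. The same holds for $P_A^+$, with the same marginal. Using $\min\cL'\leq\cL'(\mu_*)$, we get
\begin{equation}\label{eq:damped}
\cL^{(K)}(P_A^+)\leq\frac12\cL^{(K)}(P)+\frac12\Big\{\lambda\KL(P_{A^c}\|\pi^{\otimes(K-K')})+K'\,\bE\,\cL'(\mu_*)\Big\}+C\eta R^2 .
\end{equation}
We average over $A$. Han's inequality for relative entropy \citep[Lemma~3, with $\pi$ as the reference]{source} gives
\[
\bE_A\KL(P_{A^c}\|\pi^{\otimes(K-K')})\leq(1-\eta)\KL(P\|\pi^{\otimes K}).
\]
Next,
\[
K'\cL'(\mu_*)=\frac K2\big|\eta m_*+(1-\eta)m(\vX)-y-\eta(m_A-m(\vX))\big|^2+\lambda\eta K\,\KL(\mu_*\|\pi).
\]
Given $\vX$, the vector $m_A-m(\vX)$ is centered and has second moment at most $R^2/K'$. By convexity of the square, the average of the braces in \eqref{eq:damped} is at most
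\[
(1-\eta)\cL^{(K)}(P)+\eta K\cL(\mu_*)+\eta R^2/2 .
\]
Since $P^+=\bE_AP_A^+$ and $\Delta$ is convex, $\Delta(P^+)\leq(1-\eta/2)\Delta(P)+C\eta R^2/K$. Iterating proves the claim.
\end{proof}

\begin{proof}[Proof of the third statement of Theorem~\ref{thm:main}]
Let $\Pi=\mu_*^{\otimes K}$. By the first statement and \eqref{eq:gap}, $\KL(P_{T_0-1}\|\Pi)\leq C\beta$ for every $P_0$. The output of a round depends on its input only through $(I,\vY)$. By \eqref{eq:sdpi1} and Pinsker's inequality,
\[
\TV(P_{T_0},\Pi^+)^2\leq C\,\frac\beta N\,\KL(P_{T_0-1}\|\Pi)\leq\frac{C\beta^2}N .
\]
The law $\Pi^+$ does not depend on $P_0$. Hence any two initial networks give laws within distance $C\beta/\sqrt N$ after $T_0$ rounds. This bounds the Dobrushin coefficient of the $T_0$-round kernel. That coefficient is submultiplicative and $\mu_*^{(K)}$ is invariant, so the claim follows.
\end{proof}

\subsection{Smooth convex losses (Theorem~\ref{thm:general})}\label{app:general}
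\begin{proof}
Write $\bar m_s=m(\vX_s)$. Up to an additive constant, the objective of stage $s$ is
\[
\cL_s(\mu)=V(\bar m_s)+\ip{\nabla V(\bar m_s)}{m(\mu)-\bar m_s}+\frac L2|m(\mu)-\bar m_s|^2+\lambda\KL(\mu\|\pi).
\]
Let $\mu_{s+1}$ be its minimizer. Since $V$ is convex and $L$-smooth,
\begin{equation}\label{eq:major}
\cL(\mu)\leq\cL_s(\mu)\leq\cL(\mu)+\frac L2|m(\mu)-\bar m_s|^2 .
\end{equation}
The first inequality also holds for the width-$K$ objectives. Conditionally on $\vX_s$, the first statement of Theorem~\ref{thm:main} bounds the gap of $\vX_{s+1}$ for $\cL_s$ by $\epsilon_0=CLR^2/K$. Put $g_s=\bE\,\cL_s(\mu_{s+1})-\cL(\mu_*)$. Convexity of $\cL^{(K)}$, and \eqref{eq:gap} applied to $\cL_s$, give
\begin{equation}\label{eq:inexact}
\Delta(\Law(\vX_{s+1}))\leq g_s+\epsilon_0,\qquad L\,\bE|\bar m_{s+1}-m(\mu_{s+1})|^2\leq2\epsilon_0 .
\end{equation}

The optimality condition $\mu_*\propto\exp(-\ip{\nabla V(m_*)}\varphi/\lambda)\pi$ shows that $\cL(\mu)-\cL(\mu_*)$ equals $\lambda\KL(\mu\|\mu_*)$ plus the Bregman divergence of $V$ between $m(\mu)$ and $m_*$. Pinsker's inequality gives $|m(\mu)-m_*|^2\leq2R^2\KL(\mu\|\mu_*)$. Consequently
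\[
L|m(\mu)-m_*|^2\leq2\kappa\,(\cL(\mu)-\cL(\mu_*)).
\]
For $s\geq1$, evaluate \eqref{eq:major} at $\mu=(1-t)\mu_s+t\mu_*$ with $t=1/(4\kappa)$. Using \eqref{eq:inexact} and $\cL(\mu_s)\leq\cL_{s-1}(\mu_s)$, we obtain
\[
g_s\leq(1-t+2\kappa t^2)\,\bE[\cL(\mu_s)-\cL(\mu_*)]+2\epsilon_0\leq\Big(1-\frac1{8\kappa}\Big)g_{s-1}+2\epsilon_0 .
\]
Taking $\mu=\mu_*$ in \eqref{eq:major} gives $g_0\leq2LR^2$. Hence $g_s\leq2LR^2\exp(-s/(8\kappa))+16\kappa\epsilon_0$, and \eqref{eq:inexact} completes the proof.
\end{proof}

\subsection{Training time (Proposition~\ref{prop:time})}\label{app:time}
We first factorize the variance by a canonical path argument. Choosing a random order that keeps a vector sum balanced follows \citet{morris}.

\begin{lemma}\label{lem:paths}
Let $\nu\propto\exp(-\frac12|\sum_{i=1}^Nv(x^i)|^2)\,q^{\otimes N}$, where $q$ is any probability measure and $N|v(x)-v(x')|^2\leq b$ for all $x,x'$, with $b>0$. Let $\Var_i$ be the variance under $\nu$ conditional on all coordinates except the $i$th. Then, for all $f\in L^2(\nu)$,
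\[
\Var_\nu(f)\leq3N\exp(144b)\sum_{i=1}^N\bE_\nu\Var_i(f).
\]
\end{lemma}
\begin{proof}
Fix $\vx,\vx'$, and let $t_1,\dots,t_N$ be independent and uniform on $[0,1]$. Obtain $(\vx_t,\vx_t')$ from $(\vx,\vx')$ by exchanging the coordinates with $t_i\leq t$. Put $W_t=\sum_i(v(x_t^i)-v(x_t'^{\,i}))$, and let $\Phi$ be the density of $\nu\otimes\nu$ with respect to $q^{\otimes2N}$. By the parallelogram identity,
\begin{equation}\label{eq:ratio}
\Phi(\vx,\vx')=\Phi(\vx_t,\vx_t')\exp\big((|W_t|^2-|W_0|^2)/4\big).
\end{equation}

For $t\leq\frac12$ we have $W_t=(1-2t)W_0+2(1-t)\zeta_t$, where
\[
\zeta_t=\sum_i\big(v(x^i)-v(x'^{\,i})\big)\Big(\frac{\mathbf 1\{t_i>t\}}{1-t}-1\Big)
\]
is a martingale with $\bE|\zeta_t|^2\leq2bt$. Put $w^2=|W_0|^2+64b$ and $t_*=64b/w^2\leq1$. Apply Doob's inequality up to time $\min\{2^{l+1}t_*,\frac12\}$ at level $w2^lt_*$, and sum over $l\geq0$:
\[
\mathbb P\big(\exists t\leq\tfrac12:\ |\zeta_t|>w\max\{t,t_*\}\big)\leq\sum_{l\geq0}\frac{2b\,2^{l+1}t_*}{(w2^lt_*)^2}=\frac18 .
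\]
Outside this event, $|W_t|\leq w(1+2t_*)$ for all $t\leq\frac12$, so $|W_t|^2\leq w^2(1+8t_*)=|W_0|^2+576b$. Time reversal gives the same estimate for $t\geq\frac12$. Thus, with probability at least $\frac34$, the exponential factor in \eqref{eq:ratio} is at most $\exp(144b)$ along the whole path.

On this event, bound $(f(\vx)-f(\vx'))^2$ by $N$ times the sum of the squared increments of $f(\vx_t)$. For fixed times, each exchange preserves $q^{\otimes2N}$. Let $(\vx_{(i)},\vx'_{(i)})$ denote $(\vx,\vx')$ with only coordinate $i$ exchanged. Integrating against $\Phi\,q^{\otimes 2N}$ gives
\[
\frac34\cdot2\Var_\nu(f)\leq N\exp(144b)\sum_i\int\min\{\Phi(\vx,\vx'),\Phi(\vx_{(i)},\vx'_{(i)})\}\,\big(f(\vx)-f(\vx_{(i)})\big)^2\,\rd q^{\otimes2N}.
\]
The conditional mean of $f$ given the other coordinates is the same at $\vx$ and $\vx_{(i)}$. Subtracting it from both terms bounds the $i$th integral by $4\,\bE_\nu\Var_i(f)$.
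\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The function $g\mapsto R^{-1}\sup_{x,x'}\ip g{\varphi(x)-\varphi(x')}$ is $2$-Lipschitz, and $G_j-\bar G$ has the law of $\sqrt{1-1/M}\,G$. By Gaussian concentration and a union bound, with probability at least $1-\xi/2$, the function
\[
x\mapsto\sqrt{\eta/(\lambda N)}\,\ip{G_j-\bar G}{\varphi(x)}
\]
has oscillation at most $\omega$ for all $M$ workers in all $T$ rounds. We work on this event.

Put $m_{-i}=\frac1N\sum_{i'\neq i}\varphi(x^{i'})$. As a function of $x^i$, and up to a constant, $-\log(\rd\nu_j/\rd\pi^{\otimes N})$ equals
\[
\frac1\lambda\Big\langle\eta(m_{-i}-m_j)+m(\vX)-y-\sqrt{\eta\lambda/N}\,(G_j-\bar G),\ \varphi(x^i)\Big\rangle+\frac{\eta|\varphi(x^i)|^2}{2\lambda N}.
\]
Its oscillation is at most $9\beta+\omega$. By the Holley--Stroock perturbation principle \citep{bgl}, each one-neuron conditional law has Poincar\'e constant at most $\frac\lambda{2\lambda'}\exp(9\beta+\omega)$. The measure $\nu_j$ has the form in Lemma~\ref{lem:paths}, with $q\propto\exp(\eta\ip{\tilde y_j}\varphi/\lambda)\pi$, $v=\sqrt{\eta/(\lambda N)}\,\varphi$ and $b=4\beta$. Its Poincar\'e constant therefore satisfies
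\[
C_{\mathrm P}\leq CN\frac\lambda{\lambda'}\exp(C\beta+\omega).
\]
Initially $\chi^2(\pi^{\otimes N}\|\nu_j)\leq\exp(N(9\beta+\omega))$. Along \eqref{eq:mfld}, this divergence contracts by the factor $\exp(-2\lambda\tau/C_{\mathrm P})$. For the stated $\tau$, each worker's output is within total variation distance $\xi/(2MT)$ of $\nu_j$. Couple the $MT$ outputs successively with exact samples, using the same partitions and label noise. The two procedures then agree with probability at least $1-\xi$.
\end{proof}

\subsection{Floor of a single merge (Proposition~\ref{prop:floor})}\label{app:floor}
\begin{proof}
Let $x=(x_0,\dots,x_n)$, $s^2=\lambda/(2\lambda')$ and $u_l=\tanh(x_l/s)$. Under $\pi$, the $u_l$ are i.i.d.\ and symmetric, with a law that depends on no parameter. Take $h(x,z)=R\,u_0\tanh(\ip xz/s)$, and let $z_0,\dots,z_n$ be the standard basis vectors. The training inputs are $z_1,\dots,z_n$, all with label $0$, and the test input is $z_0$. Since $m(\pi)=0=y$, we have $\mu_*=\pi$.

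Under $\pi^{\otimes N}$, the law of large numbers gives, almost surely as $n\to\infty$,
\[
\frac N\lambda F_0(\rho_\vX)=\frac\beta{2N}\cdot\frac1n\sum_{l=1}^n\Big(\sum_{i=1}^Nu_0^iu_l^i\Big)^2\longrightarrow\theta\sum_{i=1}^N(u_0^i)^2,\qquad\theta=\frac{\beta\,\bE[u_0^2]}{2N}.
\]
By dominated convergence, the expected output at $z_0$ under $\mu_*^{(N)}$ tends to $R\Psi(\theta)$, where
\[
\Psi(\theta)=\frac{\bE[u_0^2\exp(-\theta u_0^2)]}{\bE[\exp(-\theta u_0^2)]}.
\]
On the other hand, $h_{\mu_*}(z_0)=R\Psi(0)$. The function $-\Psi'$ is the variance of $u_0^2$ under the tilted law, so it is positive and continuous. Hence $\Psi(0)-\Psi(\theta)\geq c\min\{1,\theta\}$. For $n$ large, the bias at $z_0$ is at least $cR\min\{1,\beta/N\}$ in absolute value. The bias does not depend on $M$, and its square is a lower bound for the mean squared error.
\end{proof}

\section{Additional Background Information}\label{app:background}

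\subsection{Mean-field optimization}
Particle dual averaging \citep{nitanda21} and entropic fictitious play \citep{chen23,nitanda23} also reach $\mu_*$ through parallel sampling steps. They sample independent neurons from a linearized objective, and their published discrete-time guarantees require a number of outer iterations that grows as $\lambda\to0$. They are closest to the case $N=1$ of Theorem~\ref{thm:main}. That theorem shows that interaction within each worker divides the $O(\beta)$ rounds per halving by $N$, up to a logarithm, until $O(1)$ rounds remain. The corrections of \citet{sharrock} need no communication between networks and remove one order of the bias asymptotically. Our method uses communication to obtain a non-asymptotic bound of every order.

\subsection{Ensembling and model merging}
Independent subnet training \citep{yuan} distributes random subnetworks to workers, which train on the original labels. \citet{liao} analyzed it for overparameterized shallow networks in the kernel regime. \citet{shulgin} studied a quadratic model with one local step and found an irreducible bias in general. The relabeling in Definition~\ref{def:round} makes the Gibbs distribution of the wide network exactly invariant, even when the workers train to equilibrium and learn features. Its deterministic part resembles the residual sharing used in distributed convex optimization \citep{boyd}.

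\subsection{Data processing under Gaussian noise}
Strong data processing inequalities for the Gaussian channel were studied by \citet{calmon} and \citet{klartag}. \citet{bobkov} proved entropic limit theorems for smoothed sums. Theorem~\ref{thm:sdpi} compares two smoothed sums directly and allows arbitrary dependence in one of them. Its coefficient is set by the size of one summand, although the total signal may be much larger than the noise.

\end{document}
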